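# Identifying a distribution using unlabelled random projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a distribution on $\mathbb R^d$, and with it the set of its symmetry axes, is determined up to an orthogonal transformation by its $k$-dimensional random projections, if the directions of projection are not recorded. Under Carleman's condition we prove that $k\ge s+4+4\sqrt{2s\delta}$ is enough. Here $\delta<d$ is the dimension of the set of directions that share a typical one-dimensional projected law, and $s$ is the least dimension of a projection on which every orthogonal coordinate has a nonzero regression. When $\delta=0$, planar projections are enough in every dimension. Conversely, two non-congruent, smooth, compactly supported densities with $s\le2$ can have identically distributed projections for all $k\le\sqrt d-3/2$. The critical dimension therefore has order $\sqrt d$ for Carleman distributions with $s\le s_0$, for each fixed $s_0\geq2$. Without Carleman's condition, $k=d-1$ can fail even when $\delta=0$. For identifiable distributions on a ball with finitely many axes, we also estimate the axes consistently, up to an orthogonal transformation.

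*Keywords:* random projections, Cramér–Wold theorem, multivariate symmetry, identifiability, tomography with unknown views

*2020 MSC:* 62H05, 60E10, 62G05

## 1. Introduction

The Cramér–Wold theorem [8] recovers a distribution from its one-dimensional projections. Under Carleman's condition, a set of directions of positive measure suffices [9]. Both results need to know which direction produced which projection. This information is missing when an object is observed in unknown orientations, as in single-particle electron microscopy [15]. One can then only hope to recover the distribution up to an orthogonal transformation. That is still enough to tell how many axes of symmetry it has, and at which angles they meet.

Our starting point is the work of Cholaquidis, Fraiman, Hernández-Banadik and Nagy [7] on finding axes of symmetry from random projections. Their argument rests on the set
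$$H(h)=\{g\in\mathbb S^{d-1}: g^\top X\overset d=h^\top X\},$$
which describes what a projected law fails to reveal about its own direction. For a non-spherical planar distribution satisfying Carleman's condition, they show that $H(h)$ is finite. In higher dimensions it can be a continuum. We show that the dimension $\delta$ of this set governs a more basic question: how many dimensions must an *unlabelled* random projection keep in order to identify the whole distribution?

Earlier work on unknown directions mostly concerns $d\le3$. Basu and Bresler [3] prove uniqueness for almost all planar objects, Lamberg [12] treats suitably asymmetric objects in $\mathbb R^3$, and Panaretos [15] develops the statistical model with uniformly distributed views in $\mathbb R^3$. There, two planar views share a line, which can be used to align them. In $\mathbb R^d$, two random subspaces of dimension $k\le d/2$ share only the origin. For general $d$, Balanov, Bendory and Edidin [2] show that $k$-dimensional projections determine the rotation-averaged correlations of order at most $k$. We know of no earlier result showing that $k$ must grow with $d$.

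Our first result, Theorem 1, is a Cramér–Wold theorem without labels. It involves $\delta$ and the *regression index* $s$, the least dimension of a projection on which every orthogonal coordinate has a nonzero regression. Under Carleman's condition, projections of dimension at least $s+4+4\sqrt{2s\delta}$ distinguish a distribution from every non-congruent one. Nothing is assumed about the competitor. If $\delta=0$, which is the typical case, dimension two is enough whatever the value of $d$.

Our second result, Theorem 2, shows that the square root is necessary. For every $k$ there are two non-congruent, smooth, compactly supported densities on $\mathbb R^{(k+1)(k+2)}$, with $s\le2$ and $\delta=\binom k2$, whose $k$-dimensional random projections have the same distribution. No number of such views can tell them apart. Together the two theorems show that, for Carleman distributions with $s\le2$, the critical dimension lies between $\sqrt d-3/2$ and $8\sqrt d+7$. Theorem 3 shows that Carleman's condition cannot be dropped: without it, even projections onto hyperplanes may fail.

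The main tool is a Cramér–Wold theorem for random polynomials (Proposition 1). A random polynomial that ranges over a semialgebraic set of dimension $D$ is determined in law by its restrictions to subspaces of dimension of order $\sqrt D$. The bound depends neither on the degree nor on the number of variables.

One case remains open. Our upper bound is $o(d)$ whenever $s=o(d)$, but it can be vacuous when $s$ is of order $d$, as it is for elliptical laws. We conjecture that $\sqrt d$ is the right order for all Carleman distributions, but in that generality we prove only the lower bound.

Finally, Section 4 turns identifiability into consistent estimation for distributions on a ball.

## 2. Setup and motivation

Let $X$ be a random vector in $\mathbb R^d$, $d\ge2$, with distribution $P$. For a matrix $A\in\mathbb R^{d\times k}$, write $P_A$ for the distribution of $A^\top X$. We call $P$ and $P'$ *congruent* if $P'=P_Q$ for some $Q$ in the orthogonal group $O(d)$.

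For $1\le k\le d$, let $\Pi$ be uniformly distributed on the $d\times k$ matrices with orthonormal columns. Then $P_\Pi$ is a random probability measure on $\mathbb R^k$, and we denote its distribution by $\mathcal S_k(P)$. This is what one learns from infinitely many views when $\Pi$ is never observed.

**Definition 1.** *A distribution $P$ is $k$-determined if every distribution $P'$ on $\mathbb R^d$ with $\mathcal S_k(P')=\mathcal S_k(P)$ is congruent to $P$.*

Every $P$ is $d$-determined. Since $\mathcal S_{k+1}(P)$ determines $\mathcal S_k(P)$, the property is preserved when $k$ increases. When $X$ has a mean, its set of axes is, as in [7],
$$\mathcal U(P)=\{u\in\mathbb S^{d-1}: X-\mathbb EX\overset d=R_u(X-\mathbb EX)\},\qquad R_u=2uu^\top-\mathrm I_d .$$
If $P$ is $k$-determined, then $\mathcal S_k(P)$ determines $\mathcal U(P)$ up to an orthogonal transformation.

It is convenient to replace $\Pi$ by a $d\times k$ matrix $G$ with independent standard normal entries. We can write $G=\Pi(G^\top G)^{1/2}$ with $\Pi$ independent of $G^\top G$. Hence
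$$\mathcal S_k(P)=\mathcal S_k(P')\iff (G^\top G,P_G)\overset d=(G^\top G,P'_G).\tag{1}$$

Suppose now that $X$ has moments of all orders. For a linear subspace $U$, put
$$T(U)=\{v\in U^\perp:\ \mathbb E[\langle v,X\rangle\langle h,X\rangle^p]=0\ \text{ for all } h\in U,\ p\ge0\},$$
and write $T(h)=T(\mathbb Rh)$.

**Definition 2.** *The ambiguity dimension and the regression index of $P$ are*
$$\delta=\min_{h\ne0}\dim T(h),\qquad s=\min\{\dim U:\ U\neq\{0\},\ T(U)=\{0\}\}.$$

Taking $U=\mathbb Rh+T(h)$ shows that $s\le\delta+1\le d$. Also, $s=1$ if and only if $\delta=0$.

We say that $P$ satisfies *Carleman's condition* if all its moments are finite and $\sum_p(\mathbb E\|X\|^p)^{-1/p}=\infty$. Then $P$ is determined by its moments, and polynomials are dense in $L^2$ of each marginal [10]. So $T(U)$ consists of those $v\perp U$ for which
$$\mathbb E[\langle v,X\rangle\mid\pi_UX]=0,$$
where $\pi_U$ is the orthogonal projection onto $U$. This is the inverse regression used in dimension reduction [13], and it explains the name of $s$.

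Define the moment polynomials $f_p(h)=\mathbb E\langle h,X\rangle^p$ for $p\ge1$, and set $f_0(h)=\|h\|^2/2$. Differentiation gives
$$T(U)^\perp=\operatorname{span}\{\nabla f_p(h): h\in U,\ p\ge0\}.\tag{2}$$
Under Carleman's condition, Hilbert's basis theorem shows that the sets $H(h)$ are fibres of the map $(f_0,\dots,f_N)$ for some $N$. By (2) and Lemma 1 below, $\dim H(h)=\delta$ for almost every $h\in\mathbb S^{d-1}$.

**Remark 1.** If $P$ has a finite support that spans $\mathbb R^d$, then $h^\top X$ determines $X$ for almost every $h$, so $\delta=0$. The condition $\delta=0$ says that some determinant in finitely many moments is nonzero. It therefore holds on a weakly open and dense set of distributions on a ball. At the other extreme, a centered elliptical law with covariance $\Sigma$ and moments of all orders has $T(U)^\perp= U+\Sigma U$, so $s\ge d/2$.

## 3. Theoretical results

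### 3.1. Identification under Carleman's condition

We use the following standard facts on semialgebraic sets [4, Chapters 2 and 9]. Such a set is a finite disjoint union of smooth semialgebraic manifolds. Its image under a semialgebraic map is semialgebraic, of no larger dimension. The image of a semialgebraic manifold under a smooth semialgebraic map has dimension equal to the maximal rank of the differential. Finally, Zariski closure preserves dimension.

**Lemma 1.** *Let $F:\mathbb R^a\to\mathbb R^b$ be a polynomial map whose differential has maximal rank $\varrho$. For almost every $x$, the fibre $F^{-1}(F(x))$ has dimension $a-\varrho$. Moreover, $\varrho$ is determined by the distribution of $F(\xi)$, where $\xi$ is standard normal.*

*Proof.* Let $C$ be the set where the rank is smaller than $\varrho$. It is null, and $\dim F(C)<\varrho$. Outside $C$, the map $F$ is locally a submersion onto a $\varrho$-dimensional manifold, so $F^{-1}(F(C))$ is null. For every other $x$, the constant rank theorem applies along the whole fibre.

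A polynomial vanishes almost surely at $F(\xi)$ exactly when it vanishes on $F(\mathbb R^a)$. So the law of $F(\xi)$ determines the Zariski closure of the image, whose dimension is $\varrho$. $\square$

For a polynomial $\theta$ on $\mathbb R^n$ and $V\in\mathbb R^{n\times r}$, we write $\theta\circ V$ for the polynomial $t\mapsto\theta(Vt)$ on $\mathbb R^r$. A *random polynomial* is a random element of the space of real polynomials of some fixed maximal degree.

**Proposition 1.** *Let $\omega,\omega'$ be random vectors and let $\theta,\theta'$ be random polynomials on $\mathbb R^n$. Assume that, almost surely, the conditional law of $\theta$ given $\omega$ is carried by a semialgebraic set of dimension at most $D$, and likewise for $\theta'$ given $\omega'$. Let $j\geq1$ satisfy $\binom{j+1}2>D$. If*
$$(\omega,\theta\circ V)\overset d=(\omega',\theta'\circ V)\quad\text{for every } V\in\mathbb R^{n\times2j},$$
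*then $(\omega,\theta)\overset d=(\omega',\theta')$.*

A single restriction need not determine $\theta$. For example, $\theta$ may be a fixed polynomial times an arbitrary linear form. The next lemma adds the gradients at a few points. These gradients cannot be read from one restriction, but each linear functional of them can, which is all that the Cramér–Wold theorem requires. The idea of differentiating a moving kernel comes from Terracini's lemma [16] and from the theory of locally linearly dependent operators [5].

**Lemma 2.** *Let $K$ be a linear space of polynomials on $\mathbb R^n$ with $\dim K<\binom{j+1}2$. For almost every $\lambda=(C,\tau_1,\dots,\tau_{j-1})\in\mathbb R^{n\times j}\times(\mathbb R^j)^{j-1}$, the linear map*
$$L_\lambda\theta=\big(\theta\circ C,\ \nabla\theta(C\tau_1),\dots,\nabla\theta(C\tau_{j-1})\big)$$
*is injective on $K$.*

*Proof.* Since $L_\lambda$ depends polynomially on $\lambda$, it is enough to find one such $\lambda$. For $p\ge0$, let
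$$K_p(C)=\{\theta\in K:\ (\partial^\alpha\theta)\circ C=0\text{ whenever }|\alpha|<p\}.$$
Thus $K_0(C)=K$, and $K_p(C)=\{0\}$ once $p$ exceeds the maximal degree in $K$. Each $K_p(C)$ is the kernel of a matrix that depends polynomially on $C$. Fix $C$ at which all these matrices have maximal rank, so that their kernels form smooth vector bundles near $C$. Consider the following spaces of polynomials in $t=(t_1,\dots,t_j)$:
$$E_p=\operatorname{span}\{(\partial^\alpha\theta)\circ C:\ \theta\in K_p(C),\ |\alpha|=p\}.$$
We claim that
$$t_aE_p\subset E_{p-1}\qquad(p\ge1,\ 1\le a\le j).\tag{3}$$

Take $\theta\in K_p(C)$ and a canonical basis vector $e_i$ of $\mathbb R^n$. Define $C_\epsilon t=Ct+\epsilon t_ae_i$, and choose a smooth curve $\theta_\epsilon\in K_p(C_\epsilon)$ with $\theta_0=\theta$. Let $\dot\theta\in K$ be its derivative at zero. Differentiating $(\partial^\gamma\theta_\epsilon)\circ C_\epsilon=0$ gives
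$$(\partial^\gamma\dot\theta)\circ C=-t_a\,(\partial^\gamma\partial_i\theta)\circ C,\qquad|\gamma|\le p-1 .$$
The right-hand side vanishes for $|\gamma|<p-1$, so $\dot\theta\in K_{p-1}(C)$. The case $|\gamma|=p-1$ then gives (3).

Note that $\dim E_0<\binom{j+1}2$. If $E_2$ contained some $g\ne0$, then $E_0$ would contain the $\binom{j+1}2$ independent polynomials $t_at_bg$, $a\le b$. So $E_2=\{0\}$, and (3) gives $E_p=\{0\}$ for all $p\ge2$. This means $K_2(C)=K_3(C)=\dots=\{0\}$.

Next we show that $\dim E_1\le j-1$. Otherwise, for a fixed monomial order, $E_1$ has elements with distinct leading monomials $\mu_1,\dots,\mu_j$. By (3), each $t_a\mu_b$ is the leading monomial of an element of $E_0$. For $b\ne b'$, the sets $\{t_a\mu_b\}_{a\le j}$ and $\{t_a\mu_{b'}\}_{a\le j}$ share at most one element. Hence $\dim E_0\ge j+(j-1)+\dots+1$, a contradiction.

We can therefore choose $\tau_1,\dots,\tau_{j-1}$ such that no nonzero element of $E_1$ vanishes at all of them. Suppose that $L_\lambda\theta=0$. Then $\theta\in K_1(C)$, and each $(\partial_i\theta)\circ C\in E_1$ vanishes at these points. So $\theta\in K_2(C)=\{0\}$. $\square$

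*Proof of Proposition 1.* We have $\omega\overset d=\omega'$. For almost every value of $\omega$, the two conditional laws have the same image under $\theta\mapsto\theta\circ V$ for all rational $V$, and by continuity for all $V$. Fix such a value and call the conditional laws $\mu$ and $\mu'$. Both are carried by a semialgebraic set $\Theta$ of dimension at most $D$, which we partition into finitely many smooth semialgebraic manifolds. We construct a linear map that is injective on a set of full measure, by a Fubini argument of the kind used in [1].

Let $\Theta_\lambda$ be the set of $\theta\in\Theta$ at whose tangent space $L_\lambda$ is injective. By Lemma 2, each $\theta\in\Theta$ belongs to $\Theta_\lambda$ for almost every $\lambda$. By Fubini's theorem we can fix $\lambda$ such that $\Theta_\lambda$ has full measure for $\mu+\mu'$. An immersion is locally injective, so $L_\lambda$ has countable fibres in $\Theta_\lambda$.

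For each $\theta\in\Theta_\lambda$ and almost every $y\in\mathbb R^n$, the value $\theta(y)$ separates $\theta$ from the other elements of its fibre. The set of pairs $(\theta,y)$ with this property is semialgebraic. A second application of Fubini's theorem gives $y$ such that
$$L\theta=(L_\lambda\theta,\theta(y))$$
is injective on a semialgebraic set $\Theta_0$ of full measure for $\mu+\mu'$.

A linear functional of $L\theta$ has the form
$$\ell(\theta\circ C)+\sum_{a=1}^{j-1}\langle\nabla\theta(C\tau_a),z_a\rangle+c\,\theta(y).$$
It is a function of $\theta\circ V$, where $V=(C,z_1,\dots,z_{j-1},y)$ has $2j$ columns. So it has the same law under $\mu$ and $\mu'$. By the Cramér–Wold theorem, $\mu$ and $\mu'$ have the same image under $L$. The inverse of $L$ on $\Theta_0$ is semialgebraic, hence measurable, and therefore $\mu=\mu'$. $\square$

The main theorem uses $s$ of the $k$ directions to build a coordinate system. By (2), the gradients of the moment polynomials along their span contain a basis of $\mathbb R^d$. The basis is not observed, but its inner products with the remaining directions are, because they are mixed moments of the projection. One application of Proposition 1 recovers the law of the Gram matrix of the basis, which allows us to orthonormalize it. A second recovers the law of the moment polynomials in the resulting coordinates.

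**Theorem 1.** *Let $P$ be a distribution on $\mathbb R^d$ that satisfies Carleman's condition, with ambiguity dimension $\delta$ and regression index $s$.*

*(a) If $\delta=0$, then $P$ is $2$-determined.*

*(b) In general, $P$ is $k$-determined whenever $s+4+4\sqrt{2s\delta}\le k\le d$.*

*Proof.* Suppose that $\mathcal S_k(P')=\mathcal S_k(P)$, with $k=2$ in case (a). Almost every one-dimensional projection of $P'$ has all moments finite, hence so does $P'$. Primes will indicate objects built from $P'$.

Put $f=f_1+\dots+f_N$. It suffices to show that, for every large $N$,
$$f'=f\circ Q_N\quad\text{for some } Q_N\in O(d).\tag{4}$$
Indeed, let $Q$ be a limit point of $(Q_N)$. Comparing homogeneous parts gives $f_p'=f_p\circ Q$ for all $p$. So $P'$ has the moments of $P_Q$, and Carleman's condition yields $P'=P_Q$.

*Step 1: the coordinate system.* For a matrix $A$ with $d$ rows, let $\Phi(A)=(A^\top A,f\circ A)$. It determines $f_p\circ A$ linearly for $0\le p\le N$. By (1),
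$$\Phi(G)\overset d=\Phi'(G)\tag{5}$$
for a standard normal matrix $G$ with at most $k$ columns.

By (2) and the definition of $s$, there are $p_1,\dots,p_d\ge0$ and $t_1,\dots,t_d\in\mathbb R^s$ such that the $d\times d$ matrix
$$B(A)=\big(\nabla f_{p_1}(At_1),\dots,\nabla f_{p_d}(At_d)\big)$$
is invertible for some $A\in\mathbb R^{d\times s}$, and hence for almost all. Define $B'(A)$ with the same $p_i$ and $t_i$. Take $N\ge\max_ip_i$ so large that $\nabla f_0(h),\dots,\nabla f_N(h)$ span a space of dimension $d-\delta$ for almost every $h$. Since
$$\langle\nabla f_{p_i}(At_i),z\rangle=\frac{d}{d\epsilon}f_{p_i}(At_i+\epsilon z)\Big|_{\epsilon=0},$$
the matrix $B(A)^\top Z$ is a linear function of $\Phi(A,Z)$. The same function takes $\Phi'(A,Z)$ to $B'(A)^\top Z$.

The value $\Phi(A)$ determines $f_0,\dots,f_N$ at each column of $A$. So on $\mathbb R^{d\times s}$ the map $\Phi$ has maximal rank at least $s(d-\delta)$. By (5) and Lemma 1, so does $\Phi'$. From now on $A$ is a standard normal $d\times s$ matrix, and we write $\beta=\Phi(A)$ and $\beta'=\Phi'(A)$. By Lemma 1, almost surely,
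$$\dim\Phi^{-1}(\beta)\le s\delta,\qquad\dim\Phi'^{-1}(\beta')\le s\delta.\tag{6}$$

*Step 2: proof of (a).* Here $s=1$ and the fibres in (6) are finite. Let $z$ be a standard normal vector independent of $A$. By (5),
$$\big(\beta,B(A)^\top z,\|z\|^2,f(z)\big)\overset d=\big(\beta',B'(A)^\top z,\|z\|^2,f'(z)\big).$$
Condition on a typical value of the first component. Then $B(A)$ and $B'(A)$ take finitely many values, and those of $B(A)$ are invertible. The second component thus has a conditional density, so the values of $B'(A)$ are invertible too.

Fix a value $B$ of $B(A)$ with positive conditional probability. For almost every $y\in\mathbb R^d$, one of the finitely many values $B'$ satisfies
$$\|B^{-\top}y\|^2=\|B'^{-\top}y\|^2,\qquad f(B^{-\top}y)=f'(B'^{-\top}y).$$
For some $B'$ these polynomial identities hold on a set of positive measure, hence everywhere. Then $Q_N=B^{-\top}B'^{\top}$ is orthogonal and satisfies (4).

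*Step 3: the Gram matrix.* We turn to (b). Let $j$ be the least positive integer with $\binom{j+1}2>s\delta$. Then $j\le1+\sqrt{2s\delta}$, so $s+4j\le k$. Let $Z$ and $\tilde Z$ be standard normal $d\times2j$ matrices, with $A,Z,\tilde Z$ independent. Put
$$\omega=\Phi(A,Z),\qquad\Gamma=B(A)^\top B(A).$$
By (5), $(\omega,B(A)^\top\tilde Z)\overset d=(\omega',B'(A)^\top\tilde Z)$. Given $(A,Z)$, the columns of $B(A)^\top\tilde Z$ are independent $N(0,\Gamma)$ vectors. Evaluate their joint characteristic function at $VC$, where $V\in\mathbb R^{d\times2j}$ and $C\in\mathbb R^{2j\times2j}$. For every bounded measurable $\psi$, we get
$$\mathbb E\Big[\psi(\omega)e^{-\operatorname{tr}(CC^\top V^\top\Gamma V)/2}\Big]=\mathbb E\Big[\psi(\omega')e^{-\operatorname{tr}(CC^\top V^\top\Gamma'V)/2}\Big].$$
Uniqueness of Laplace transforms on the cone of positive semidefinite matrices gives
$$(\omega,V^\top\Gamma V)\overset d=(\omega',V^\top\Gamma'V)\quad\text{for every }V.$$

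Now $\beta$ is a function of $\omega$, and $\Gamma$ is a polynomial function of $A$. By (6), the conditional law of $\Gamma$ given $\omega$ is carried by a semialgebraic set of dimension at most $s\delta$. The same holds for $\Gamma'$ given $\omega'$. Proposition 1, applied to the random quadratic forms $y^\top\Gamma y$ and $y^\top\Gamma'y$, gives
$$(\omega,\Gamma)\overset d=(\omega',\Gamma').\tag{7}$$
In particular, $B'(A)$ is almost surely invertible.

*Step 4: the moment polynomials.* Define
$$O=B(A)\Gamma^{-1/2}\in O(d),\qquad\theta=f\circ O,\qquad Y=O^\top Z .$$
Since $O$ is a function of $A$, the matrix $Y$ is standard normal and independent of $(\beta,\theta)$. On the other hand, $Y=\Gamma^{-1/2}B(A)^\top Z$ and $\theta\circ Y=f\circ Z$ are functions of $(\omega,\Gamma)$. So (7) gives
$$(\beta,Y,\theta\circ Y)\overset d=(\beta',Y',\theta'\circ Y').$$
Conditioning on the second component, we obtain $(\beta,\theta\circ V)\overset d=(\beta',\theta'\circ V)$ for almost every $V\in\mathbb R^{d\times2j}$, and by continuity for every $V$.

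The polynomials $\theta$ and $\theta'$ are semialgebraic functions of $A$. By (6), Proposition 1 applies again and yields $\theta\overset d=\theta'$. But $\theta$ lies in the $O(d)$-orbit of $f$, and $\theta'$ in that of $f'$. The two orbits therefore meet, which is (4). $\square$

Since $s\le\delta+1$, we also obtain a bound that involves neither $s$ nor $d$.

**Corollary 1.** *A distribution that satisfies Carleman's condition is $\min\{d,7\delta+8\}$-determined.*

### 3.2. The square root is necessary

The groups $SO(m)$ and $O(m)$ have the same orbits on $(m-1)$-tuples of vectors, because any such tuple is fixed by a reflection. We build this fact into a distribution on a space of dimension about $m^2$, using a determinant to record an orientation.

**Theorem 2.** *Let $k\ge1$.*

*(a) If $d\ge(k+1)(k+2)$, there are two non-congruent distributions $P,P'$ on $\mathbb R^d$ with $\mathcal S_k(P)=\mathcal S_k(P')$. Both have $s\le2$ and $\delta=\binom k2$.*

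*(b) If $d\ge(k+1)(2k+3)$, there are two distributions with $\mathcal S_k(P)=\mathcal S_k(P')$ such that $P$ is invariant under the exchange of two blocks of coordinates, while no orthogonal map other than the identity preserves $P'$.*

*All these distributions are centered and have smooth densities supported in the unit ball.*

The proof uses a lemma that lets us prescribe the information carried by the projections.

**Lemma 3.** *Let $g=(g_1,\dots,g_L)$ and $g'=(g_1',\dots,g_L')$ be lists of homogeneous polynomials on $\mathbb R^d$, with $\deg g_l=\deg g_l'\ge1$. There are centered distributions $P,P'$, with smooth densities supported in the unit ball, that have the following properties.*

*(i) For $h\ne0$, the space $T(h)^\perp$ of $P$ is spanned by $h$ and the vectors $\nabla g_l(h)$. The same holds for $P'$ and $g'$.*

*(ii) If $A^\top A=A'^\top A'$ is invertible, then $P_A=P'_{A'}$ if and only if $g\circ A=g'\circ A'$.*

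*Proof.* Choose distinct integers $p_l\ge2$ such that $p_l-\deg g_l$ is even and nonnegative, and put $q_l(t)=\|t\|^{p_l-\deg g_l}g_l(t)$. Let $\rho_0,\rho_1$ be smooth radial densities supported in the unit ball, with $\rho_0>0$ on the support of $\rho_1$. For small $\epsilon>0$, the function $\rho_0+\epsilon\sum_lq_l(-\partial)\rho_1$ is a centered probability density. Its characteristic function is
$$\varphi(t)=\hat\rho_0(t)+\epsilon\,\hat\rho_1(t)\sum_l\mathrm i^{p_l}q_l(t).$$
This defines $P$. We define $P'$ from $g'$ with the same choices.

The functions $\hat\rho_0,\hat\rho_1$ are power series in $\|t\|^2$, and $\hat\rho_1(0)=1$. Up to nonzero constants, the $q_l$ are the homogeneous parts of $(\varphi-\hat\rho_0)/\hat\rho_1$. This proves (ii). It also shows that $\{f_p:p\ge0\}$ and $\{f_0,q_1,\dots,q_L\}$ generate the same algebra over $\mathbb C$. Their gradients at $h$ thus have the same span, and (i) follows from (2). $\square$

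*Proof of Theorem 2.* (a) Let $m=k+1$. Write the points of $\mathbb R^d$ as $(w,M)$, with $M\in\mathbb R^{m\times m}$ and $w\in\mathbb R^{d-m^2}$. Since $d-m^2\ge m$, we may let $e\in\mathbb R^m$ consist of the first $m$ coordinates of $w$. Apply Lemma 3 to the lists of entries
$$g(w,M)=(w,\ M^\top e,\ M^\top M,\ \det M),\qquad g'(w,M)=(w,\ M^\top e,\ M^\top M,\ -\det M).$$

*The projections have the same distribution.* Let the standard normal matrix $G$ have columns $(w_a,M_a)$, $1\le a\le k$. The corresponding $m-1$ vectors $e_a$ almost surely span a hyperplane of $\mathbb R^m$. Let $S$ be the reflection in this hyperplane, and let $G^*$ have columns $(w_a,SM_a)$. Since $S$ depends only on the $w_a$, the matrix $G^*$ is again standard normal. Also $G^{*\top}G^*=G^\top G$.

Every linear combination $(w,M)$ of the columns of $G$ satisfies $Se=e$. Hence
$$(SM)^\top e=M^\top e,\qquad(SM)^\top SM=M^\top M,\qquad\det(SM)=-\det M .$$
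Thus $g\circ G^*=g'\circ G$, and Lemma 3(ii) gives $P_{G^*}=P'_G$. By (1), $\mathcal S_k(P)=\mathcal S_k(P')$.

*The distributions are not congruent.* Otherwise $g\circ Q=g'$ for some $Q\in O(d)$. This $Q$ preserves the coordinates $w$, so by orthogonality $Q(w,M)=(w,\Psi(M))$ for a linear map $\Psi$. The identity $\Psi(M)^\top e=M^\top e$, valid for all $e$, forces $\Psi(M)=M$. Then $\det M=-\det M$ for all $M$, which is false.

*The indices.* By Lemma 3(i), a vector in $T((w,M))$ has the form $(0,V)$ with $M^\top V+V^\top M=0$. Let $U$ be spanned by $(0,\mathrm I_m)$ and $(0,\Lambda)$, where $\Lambda$ is diagonal with distinct entries. If $(0,V)\in T(U)$, then $V$ is skew-symmetric and commutes with $\Lambda$, so $V=0$. Hence $s\le2$.

When $M$ is invertible and $e\ne0$, Lemma 3(i) gives
$$T((w,M))=\{(0,\Omega M):\ \Omega^\top=-\Omega,\ \Omega e=0\}.$$
This space has dimension $\binom{m-1}2$. The minimum in Definition 2 is attained at almost every point, so $\delta=\binom k2$. The same computations apply to $P'$.

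(b) Now $d\geq 2m^2+m$, and we write the points as $(w,M,\tilde M)$. An unordered pair of vectors $\{a,b\}$ determines, and is determined by, $\Sigma(a,b)=(a+b,\ aa^\top+bb^\top)$. Apply Lemma 3 to the lists
$$\Sigma\big(g(w,M),g(w,\tilde M)\big)\qquad\text{and}\qquad\Sigma\big(g(w,M),g'(w,\tilde M)\big).$$
Applying $S$ to the block $\tilde M$ alone shows, as before, that $\mathcal S_k(P)=\mathcal S_k(P')$. The first list, and hence $P$, is invariant under the exchange of $M$ and $\tilde M$.

An orthogonal map $Q$ that preserves $P'$ preserves the unordered pair $\{g(w,M),g'(w,\tilde M)\}$ at every point. The space $\mathbb R^d$ is not a union of two proper algebraic subsets, so $Q$ either keeps the order of the pair everywhere or reverses it everywhere. In the first case the argument in (a) gives $Q=\mathrm I_d$. In the second it shows that $Q$ exchanges $M$ and $\tilde M$, which leads to $\det\tilde M=-\det\tilde M$, a contradiction. $\square$

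The case $k=1$ of part (a) shows that Theorem 1(a) is optimal for $d\ge6$. Part (b) shows that unlabelled projections may even fail to reveal whether a distribution has any symmetry. The symmetry hidden there is not axial, and we do not know whether an axis can be hidden under Carleman's condition.

Since $(k+1)(k+2)<(k+3/2)^2$ and $\delta<d$, Theorems 1 and 2 combine as follows.

**Corollary 2.** *For $s_0\ge2$, let $k^*(d,s_0)$ be the least $k$ such that every distribution on $\mathbb R^d$ that satisfies Carleman's condition and has $s\le s_0$ is $k$-determined. Then*
$$\sqrt d-\tfrac32<k^*(d,s_0)\le4\sqrt{2s_0d}+s_0+5 .$$

### 3.3. A counterexample without Carleman's condition

Section 3.2 of [7] shows that, without Carleman's condition, two labelled projections can suggest a false axis. For unlabelled projections the failure persists up to dimension $d-1$. We place one sign change on a cycle, as in the construction of Cai, Fürer and Immerman [6], and arrange that every hyperplane misses a link of the cycle.

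**Theorem 3.** *For every $d\ge2$ there are two non-congruent absolutely continuous distributions $P^+,P^-$ on $\mathbb R^d$, with moments of all orders and with $\delta=0$, such that $\mathcal S_{d-1}(P^+)=\mathcal S_{d-1}(P^-)$.*

*Proof.* Let $P^0$, with density $p_0$, be given by Lemma 3 for $g=g'=(t_1^2,\dots,t_d^2)$. It has $\delta=0$, and the orthogonal maps that preserve it are exactly the sign matrices $\sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$, $\sigma_i=\pm1$.

Let $\chi\not\equiv0$ be a smooth real radial function with compact support in the open ball of radius $d^{-1/2}$. With $e_i$ the canonical basis and $t_{d+1}=t_1$, put
$$\psi_i(t)=t_it_{i+1}\big(\chi(t-e_i)+\chi(t+e_i)\big),\qquad1\le i\le d .$$
These even functions have disjoint supports, vanish near the origin, and satisfy $\psi_i(\sigma t)=\sigma_i\sigma_{i+1}\psi_i(t)$. Each $\psi_i$ is the Fourier transform of a real Schwartz function $w_i$, all of whose moments vanish. Choose $c>0$ so that
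$$\rho(x)=c\sup_{\|y\|\ge\|x\|}\sum_i|w_i(y)|$$
is a probability density. Let $P^\pm$ have the densities
$$\tfrac12\Big(p_0+\rho+c\,(w_1+\dots+w_{d-1}\pm w_d)\Big),$$
and denote their characteristic functions by $\varphi^\pm$. The moment polynomials of $P^+$ and $P^-$ coincide, and differ from half those of $P^0$ by radial polynomials. So both laws have $\delta=0$.

Suppose that $P^-=P^+_Q$. Then $Q$ preserves the moments of $P^0$, hence $P^0$ itself, so $Q$ is a sign matrix $\sigma$. Comparing $\varphi^-$ with $\varphi^+\circ\sigma$ gives $\sigma_i\sigma_{i+1}=1$ for $i<d$ and $\sigma_d\sigma_1=-1$. This is impossible.

Now let $\Pi$ have $d-1$ orthonormal columns, spanning $u^\perp$ with $\|u\|=1$. Let $i=i(\Pi)$ be the first index that maximizes $|u_i|$. The distance from $\pm e_i$ to $u^\perp$ is $|u_i|\ge d^{-1/2}$, so $\psi_i$ vanishes on $u^\perp$. Let $\sigma^{(i)}$ change the signs of the first $i$ coordinates. For $i<d$ it changes the signs of $\psi_i$ and $\psi_d$ and of no other $\psi_l$. For $i=d$ it changes none. In both cases $\varphi^-=\varphi^+\circ\sigma^{(i)}$ on $u^\perp$, that is,
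$$P^-_\Pi=P^+_{\sigma^{(i)}\Pi}.$$
Each set $\{\Pi:i(\Pi)=i\}$ is invariant under sign matrices. So the map $\Pi\mapsto\sigma^{(i(\Pi))}\Pi$ preserves the uniform distribution, and $\mathcal S_{d-1}(P^+)=\mathcal S_{d-1}(P^-)$. $\square$

## 4. An estimator from unlabelled projections

Let $\mathcal M_d$ be the set of distributions on the closed unit ball of $\mathbb R^d$. It is compact for the $1$-Wasserstein distance $W$. Let $\mathcal W$ be the $1$-Wasserstein distance between distributions on $(\mathcal M_k,W)$. Using the same $\Pi$ for both laws gives
$$\mathcal W(\mathcal S_k(P),\mathcal S_k(P'))\le W(P,P').\tag{8}$$

We observe $n$ views. The $i$-th consists of $\Pi_i^\top X_{i1},\dots,\Pi_i^\top X_{im_n}$, where $m_n\to\infty$. The $\Pi_i$ are uniform and unobserved, the $X_{il}$ have law $P\in\mathcal M_d$, and all are independent. Each view gives an empirical measure in $\mathcal M_k$. Let $\widehat{\mathcal S}_n$ be the empirical distribution of these $n$ measures.

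On a compact metric space, empirical measures converge in expected Wasserstein distance uniformly over the underlying law, as a finite partition into small cells shows. Applying this to the ball and to $\mathcal M_k$ gives
$$a_n:=\sup_{P\in\mathcal M_d}\mathbb E\,\mathcal W(\widehat{\mathcal S}_n,\mathcal S_k(P))\to0 .$$
Fix a sequence $\epsilon_n\to0$ with $\epsilon_n\ge a_n+n^{-1/4}$, and consider the level set
$$\mathcal C_n=\{P'\in\mathcal M_d:\ \mathcal W(\widehat{\mathcal S}_n,\mathcal S_k(P'))\le\epsilon_n\}.$$

An arbitrary element of $\mathcal C_n$ may have no axis at all. In the spirit of Donoho's one-sided inference [11], we let $\widehat P_n$ be any element of $\mathcal C_n$ that maximizes $\min\{|\mathcal U(P')|,n\}$. If $\mathcal C_n$ is empty, we choose $\widehat P_n$ arbitrarily. Below, $d_H$ is the Hausdorff distance.

**Theorem 4.** *Let $P\in\mathcal M_d$ be $k$-determined. With probability one, there are $Q_n\in O(d)$ such that $P_n=(\widehat P_n)_{Q_n}$ satisfies $W(P_n,P)\to0$. If $\mathcal U(P)$ is finite, then moreover $|\mathcal U(P_n)|=|\mathcal U(P)|$ for all large $n$, and $d_H(\mathcal U(P_n),\mathcal U(P))\to0$ when $\mathcal U(P)$ is nonempty.*

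*Proof.* Changing one view changes $\mathcal W(\widehat{\mathcal S}_n,\mathcal S_k(P))$ by at most $2/n$. The bounded differences inequality gives $\mathbb P(P\notin\mathcal C_n)\le e^{-\sqrt n/2}$. So, almost surely, $P\in\mathcal C_n$ for all large $n$. We work on this event.

For large $n$ we have $\mathcal W(\mathcal S_k(\widehat P_n),\mathcal S_k(P))\le2\epsilon_n$. By (8), every limit point $P'$ of $(\widehat P_n)$ satisfies $\mathcal S_k(P')=\mathcal S_k(P)$, and is therefore congruent to $P$. Compactness gives the matrices $Q_n$.

Suppose that $\mathcal U(P)$ is finite. By continuity, every limit of axes of the $P_n$ is an axis of $P$. This settles the case where $\mathcal U(P)$ is empty. Otherwise, send each $u\in\mathcal U(P_n)$ to its nearest point in $\mathcal U(P)$. The largest displacement tends to zero.

This map is injective for large $n$. If not, along a subsequence there are distinct $u_n,v_n\in\mathcal U(P_n)$ with $\|u_n-v_n\|\to0$. If $u$ and $v$ are axes, then so is $R_uv$ [7, Lemma 1]. Repeated reflection thus produces axes of $P_n$ all along the great circle through $u_n$ and $v_n$, with spacing tending to zero. In the limit $\mathcal U(P)$ contains a great circle, a contradiction.

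Finally, $P\in\mathcal C_n$ gives $|\mathcal U(P_n)|\ge|\mathcal U(P)|$ for large $n$. So the map is eventually a bijection, which proves both claims. $\square$

## References

[1] Alberti, G., Bölcskei, H., De Lellis, C., Koliander, G., and Riegler, E. (2019). Lossless analog compression. *IEEE Transactions on Information Theory*, 65(11):7480–7513.

[2] Balanov, A., Bendory, T., and Edidin, D. (2026). Group-invariant moments under tomographic projections. arXiv:2604.08330.

[3] Basu, S. and Bresler, Y. (2000). Uniqueness of tomography with unknown view angles. *IEEE Transactions on Image Processing*, 9(6):1094–1106.

[4] Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer, Berlin.

[5] Brešar, M. and Šemrl, P. (1999). On locally linearly dependent operators and derivations. *Transactions of the American Mathematical Society*, 351(3):1257–1275.

[6] Cai, J.-Y., Fürer, M., and Immerman, N. (1992). An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4):389–410.

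[7] Cholaquidis, A., Fraiman, R., Hernández-Banadik, M., and Nagy, S. (2025). Estimating axial symmetry using random projections. arXiv:2512.21417.

[8] Cramér, H. and Wold, H. (1936). Some theorems on distribution functions. *Journal of the London Mathematical Society*, 11(4):290–294.

[9] Cuesta-Albertos, J. A., Fraiman, R., and Ransford, T. (2007). A sharp form of the Cramér–Wold theorem. *Journal of Theoretical Probability*, 20(2):201–209.

[10] de Jeu, M. (2003). Determinate multidimensional measures, the extended Carleman theorem and quasi-analytic weights. *The Annals of Probability*, 31(3):1205–1227.

[11] Donoho, D. L. (1988). One-sided inference about functionals of a density. *The Annals of Statistics*, 16(4):1390–1420.

[12] Lamberg, L. (2008). Unique recovery of unknown projection orientations in three-dimensional tomography. *Inverse Problems and Imaging*, 2(4):547–575.

[13] Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86(414):316–327.

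[14] Weyl, H. (1939). *The Classical Groups: Their Invariants and Representations*. Princeton University Press, Princeton. (Source for the orbits of $SO(m)$ and $O(m)$ used in Section 3.2.)

[15] Panaretos, V. M. (2009). On random tomography with unobservable projection angles. *The Annals of Statistics*, 37(6A):3272–3306.

[16] Terracini, A. (1911). Sulle $V_k$ per cui la varietà degli $S_h$ $(h+1)$-seganti ha dimensione minore dell'ordinario. *Rendiconti del Circolo Matematico di Palermo*, 31:392–396.
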